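# Forbidden Induced Subgraphs and the Space Complexity of Parity Games

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a parity game two players move a token through a digraph whose vertices carry priorities, and the largest priority seen infinitely often decides who wins. Dittmann, Kreutzer and Tomescu [3] showed that these games can be solved in polynomial time on complete graphs and on complete bipartite graphs, however the edges are directed. Their work raises a general question: which undirected graphs make parity games easy under every choice of directions?

For polynomial time this question has lost much of its force, since recent preprints solve all parity games in polynomial time (see [2] and its references; we do not use these results). It remains for space and parallel time, because games with a single priority are already P-complete.

In this paper we answer it for every class defined by one forbidden induced subgraph $H$. The complexity of finding the winner in an $n$-vertex game with $H$-free underlying graph is as follows (Theorem 6.4).

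| $H$ | at most $d$ priorities, $d\ge1$ fixed | arbitrary priorities |
|---|---|---|
| edgeless, or a path on at most three vertices | NC² | NC² |
| any other disjoint union of paths | space $O(\log^{d+3}n)$ | P-hard |
| any other graph | P-complete | P-hard |

For fixed $d$ we classify every finite family of forbidden induced subgraphs (Theorem 6.3). Space $O(\log^{d+3}n)$ suffices if the family contains both a forest of paths and subdivided claws and the line graph of such a forest. In all other cases the problem is P-complete. Unless all of P can be solved in polylogarithmic space, this is the exact border of polylogarithmic space.

The same space bound holds, for fixed $d$, on all biorientations of chordal graphs and of graphs of bounded clique-width, with no decomposition given. We also find that two of the main examples of [3] behave differently: with arbitrary priorities, tournaments are in NC², whereas orientations of complete bipartite graphs are P-complete.

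Earlier work places parity games of bounded tree-width in NC² [4] and LogCFL [7], and those of bounded tree-depth in AC⁰ [19]. The LogCFL bound extends to bounded directed clique-width when an expression is given [7], but this does not cover tournaments [3]. Games close to tournaments were studied in [5], and plain reachability under bounded independence number in [15].

Our starting point is the observation behind the join theorem of [3]: an edge, whatever its direction, constrains the winners at its two ends. We deduce that a separator, possibly of linear size, can be described together with the winners on it by $O(\log^3 n)$ bits. The proof adapts the branching on heavy vertices that Gartland and Lokshtanov [8] and Pilipczuk, Pilipczuk and Rzążewski [16] used for independent sets. The two obstructions in our dichotomy are familiar from [1, 13].

We also prove an unconditional version of the dichotomy for monotone circuits (Theorem 7.1). For the same finite families, circuits with $n$ nodes whose underlying graph avoids the family can be rebalanced to depth $O(\log^4 n)$. For every other finite family, depth $n^{\Omega(1)}$ is sometimes necessary. Results of this kind were known for formulas and for circuits with small separators; see [6].

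## 2 Preliminaries

The *underlying graph* of a digraph is the simple undirected graph obtained by forgetting directions and loops. The digraph is a *biorientation* of it, and an *orientation* if it has no loops or opposite arcs. Two vertex sets *touch* if they intersect or are joined by an edge. We identify paths with their vertex sets when convenient. A graph is *$\mathcal F$-free* if no member of $\mathcal F$ is an induced subgraph of it.

Take three disjoint paths with $t$ vertices each and select one end of each. The graph $Y_t$ is obtained by adding a vertex adjacent to the selected ends. Its line graph $\Delta_t$ is obtained by making the selected ends pairwise adjacent instead. We write $tH$ for $t$ disjoint copies of $H$.

Let $\mathcal Y$ be the class of all induced subgraphs of the graphs $tY_t$, and $\mathcal D$ that of the graphs $t\Delta_t$. So $\mathcal Y$ consists of the forests of paths and subdivided claws, and $\mathcal D$ of their line graphs. The class $\mathcal Y\cap\mathcal D$ consists of the disjoint unions of paths.

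Hardness always refers to logspace reductions. We use the P-completeness of evaluating a topologically ordered monotone circuit of fan-in two [9], and Savitch's theorem that reachability can be decided in space $O(\log^2n)$.

## 3 Parity Games

### 3.1 Basic Definitions and Results

We use the notation of [3]. A *parity game* $P=(V,V_\circ,V_\square,E,\Omega)$ consists of a finite digraph $(V,E)$, a partition of $V$ between the players $\circ$ and $\square$, and priorities $\Omega:V\to\mathbb N$. We may assume that priorities are at most $2|V|$. The owner of the current vertex chooses a successor, and loses if there is none. Player $\circ$ wins an infinite play exactly when the largest priority occurring infinitely often is even. The opponent of $i$ is $\bar i$.

We write $G(P)$ for the underlying graph, and $P\cap A$ and $P\setminus A$ for the subgames induced by $A$ and $V\setminus A$. A class of games is *hereditary* if it is closed under induced subgames. A game is *single-player* if all its vertices have the same owner.

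It is convenient to allow a set $X\subseteq V$ of *exits*. In $(P,X)$ a play stops as soon as it is at an exit, and the owner of that exit wins. An exit can be simulated by an arc to a dead end of the opponent. By positional determinacy [20], $V$ is therefore partitioned into winning regions $W_\circ(P,X)$ and $W_\square(P,X)$, and each player has one positional strategy that wins from her whole region.

A set $Z$ is *$i$-closed* if

- every vertex of $Z\cap V_i$ is an exit or has a successor in $Z$, and
- every vertex of $Z\cap V_{\bar i}$ is not an exit and has all its successors in $Z$.

The region $W_i$ is $i$-closed.

**Definition 3.1.** *Write $u\rightsquigarrow v$ if $u=v$, or $(u,v)\in E$ and $u\in V_\square$, or $(v,u)\in E$ and $v\in V_\circ$. A set $U$ is an* up-set *if $u\in U$ and $u\rightsquigarrow v$ imply $v\in U$.*

The closedness of the two winning regions shows that $W_\circ(P,X)$ is an up-set. Moreover, **every edge $uv$ of $G(P)$ satisfies $u\rightsquigarrow v$ or $v\rightsquigarrow u$**. This is how the undirected graph enters our arguments.

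The next lemma removes vertices whose winners are known. Given disjoint sets $T_\circ,T_\square$ with union $S$, put
$$P'=P\setminus S,\qquad X'=(X\setminus S)\cup\bigcup_{j\in\{\circ,\square\}}\{v\in V_j\setminus S\mid v\text{ has a successor in }T_j\}.$$

**Lemma 3.2.** *If $T_j\subseteq W_j(P,X)$ for both players $j$, then $W_j(P,X)=T_j\cup W_j(P',X')$ for both $j$.*

*Proof.* Let $j$ follow her winning strategy for $(P,X)$ in $(P',X')$, starting in $W_j(P,X)\setminus S$. The play stays in $W_j(P,X)$. An opponent's vertex in this region is not in $X$ and has no successor in $T_{\bar j}$, so it is not in $X'$. At a vertex of $j$ outside $X'$, the strategy does not move to $S$. So the play ends at an exit of $j$, ends at a dead end of $\bar j$, or is an infinite play won by $j$.

Hence $W_j(P,X)\setminus S\subseteq W_j(P',X')$. For the two values of $j$ the left-hand sides partition $V\setminus S$, so equality holds. □

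A proposed winning region can be checked with one priority fewer, as in the algorithms of McNaughton [14] and Zielonka [20]. Let $D$ be the set of vertices of largest priority, and let $i$ be the player whom this priority favours. For $Z\subseteq V$ put $P_Z=P\cap(Z\setminus D)$. Let $X_Z$ consist of the vertices of $P_Z$ that lie in $X$, or that belong to $i$ and have a successor in $Z\cap D$. Call $Z$ *confirmed* if it is $i$-closed in $(P,X)$ and $i$ wins from every vertex of $(P_Z,X_Z)$.

**Lemma 3.3.** *The region $W_i(P,X)$ is confirmed and contains every confirmed set.*

*Proof.* The region $Z=W_i(P,X)$ is $i$-closed. At a vertex of $i$ in $Z\setminus(D\cup X_Z)$, her winning strategy moves to $Z\setminus D$, and all exits in $X_Z$ are hers. So the strategy also wins $(P_Z,X_Z)$.

Now let $Z$ be confirmed. Player $i$ moves from $X_Z\setminus X$ to $Z\cap D$, moves from $(Z\cap D)\setminus X$ to any successor in $Z$, and otherwise follows her winning strategy for $(P_Z,X_Z)$. The play stays in $Z$, and she wins if it is finite or visits $D$ infinitely often. In the remaining case a suffix of the play avoids $D\cup X_Z$ and conforms to her strategy for $(P_Z,X_Z)$, so she wins again. □

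### 3.2 Solving Games Along Simple Separators

**Definition 3.4.** *A* threshold set of order $q$ *is given by vertices $z_1,\dots,z_r$ with $r\le q$, not necessarily distinct, and an integer $1\le\theta\le r$. It has one of the forms*
$$\{u\mid u\rightsquigarrow z_j\text{ for at least }\theta\text{ indices }j\},\qquad\{u\mid z_j\rightsquigarrow u\text{ for at least }\theta\text{ indices }j\}.$$
*A set is* $q$-simple *if it is a union of at most $q$ threshold sets of order $q$. It is* $q$-simple for $U$ *if these threshold sets can be chosen* pure, *that is, each contained in $U$ or disjoint from $U$.*

If $S$ is $q$-simple for $U$, then $S\cap U$ and $S\setminus U$ are $q$-simple. The union of a $q$-simple and a $q'$-simple set for $U$ is $(q+q')$-simple for $U$.

**Definition 3.5.** *A set $S$* splits *$P$ if every component of $G(P)-S$ has at most $3|V|/4$ vertices or is single-player. A hereditary class of games is* separable *if there is an integer $c$ with the following property: for every game in the class with $n\ge1$ vertices and every up-set $U$, some set that is $c\lceil\log 2n\rceil$-simple for $U$ splits the game.*

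**Theorem 3.6.** *For every separable class and every fixed $d$, the games in the class with at most $d$ distinct priorities can be solved in space $O(\log^{d+3}n)$.*

*Proof.* Let $n$ be the number of vertices of the input, fix $q=c\lceil\log 2n\rceil$, and consider Algorithm 1.

---

**Algorithm 1:** SOLVE$(P,X)$.

1. If $P$ is empty, return two empty regions. Otherwise let $i$ be the player favoured by the largest priority, and set $W\leftarrow\emptyset$.
2. For all disjoint $q$-simple sets $T_\circ,T_\square$ whose union splits $P$:
   - Solve $(P',X')$ one component at a time, directly if the component is single-player and by SOLVE otherwise.
   - Set $Z\leftarrow T_i\cup W_i(P',X')$.
   - Test whether $Z$ is confirmed, using SOLVE$(P_Z,X_Z)$. If so, set $W\leftarrow W\cup Z$.
3. Return $W$ for Player $i$ and $V\setminus W$ for Player $\bar i$.

---

All recursive calls concern smaller games in the class, so we may assume that they are correct. By Lemma 3.3, $W\subseteq W_i(P,X)$. Apply separability to the up-set $W_\circ(P,X)$. It shows that some pair in step 2 satisfies the hypothesis of Lemma 3.2. For this pair $Z=W_i(P,X)$, which is confirmed. So the algorithm is correct.

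To save space we never store a vertex set. A call is asked for the winner at one vertex, and learns its own vertex set and exits through membership queries to its caller. The sets $T_\circ,T_\square$ are stored as descriptions of $O(q^2\log n)=O(\log^3n)$ bits.

Components can be recognised in space $O(\log^2n)$, and single-player games can be solved in the same space. Indeed, the owner wins exactly if she can reach an exit or a cycle whose largest priority favours her.

Let $s(h,d)$ bound the space of a call on a game with fewer than $(4/3)^h$ vertices and at most $d$ priorities, excluding the space used by its caller to answer queries. A query to $Z$ needs one call on a smaller component. The call on $(P_Z,X_Z)$ has at most $d-1$ priorities, and its queries are answered by successive queries to $Z$. Thus, for some $b=O(\log^3n)$,
$$s(h,d)\le s(h-1,d)+s(h,d-1)+b.$$
Games with $h=0$ or $d=0$ are empty and are never asked about a vertex, so we may put $s(0,d)=s(h,0)=0$. Induction gives $s(h,d)\le\big(\binom{h+d}{d}-1\big)b$. Finally take $h=O(\log n)$. □

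The algorithm tries all descriptions, so from now on we only have to prove that good separators exist.

## 4 Separable Classes

Throughout this section $P$ is a game with $n\ge1$ vertices, $G=G(P)$, and $U$ is an up-set. Purity always refers to $U$.

### 4.1 Hitting Small Sets

**Lemma 4.1.** *Fix $s\ge1$ and $\varepsilon>0$. Let $\mu$ be a probability distribution on nonempty sets of at most $s$ vertices, such that two independent samples touch with probability at least $\varepsilon$. Then some pure threshold set of order $O(\log 2n)$ meets a sample of $\mu$ with probability at least $\varepsilon/(8s^2)$.*

*Proof.* Let $\nu$ be the distribution of a uniformly chosen vertex of a sample of $\mu$. Two independent samples $u,v$ of $\nu$ are equal or adjacent with probability at least $\varepsilon/s^2$. By symmetry, $u\rightsquigarrow v$ holds with probability at least $\eta:=\varepsilon/(2s^2)$. It suffices to find a pure threshold set $B$ of order $O(\log 2n)$ with $\nu(B)\ge\eta/4$. Put $f(u)=\nu\{v\mid u\rightsquigarrow v\}$.

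**Case 1.** Some $u\in U$ has $f(u)\ge\eta/4$. Then $B=\{v\mid u\rightsquigarrow v\}$ has order one, lies in $U$, and satisfies $\nu(B)\ge\eta/4$.

**Case 2.** Every $u\in U$ has $f(u)<\eta/4$. Draw $r=\lceil64\eta^{-2}\ln 2n\rceil$ independent samples $z_j$ of $\nu$, and let $\hat f(u)$ be the fraction of indices with $u\rightsquigarrow z_j$. By Hoeffding's inequality, for each $u$,
$$\Pr\big[\,|\hat f(u)-f(u)|\ge\eta/8\,\big]\le2e^{-r\eta^2/32}\le\frac1{2n^2}.$$
So we can fix samples for which all errors are below $\eta/8$. The threshold set $B=\{u\mid\hat f(u)\ge3\eta/8\}$ is then disjoint from $U$ and contains every $u$ with $f(u)\ge\eta/2$. Since $f\le1$ has $\nu$-mean at least $\eta$, these vertices have measure at least $\eta/2$. □

**Lemma 4.2.** *Fix $s$ and $k$. Let $\mathcal A$ be a family of nonempty sets of at most $s$ vertices, without $k$ pairwise non-touching members. Then some set that is $O(\log 2n)$-simple for $U$ meets every member of $\mathcal A$.*

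*Proof.* Let $\mu$ be uniform on the members not met so far. Among any $k$ samples two touch, so Lemma 4.1 applies with $\varepsilon=1/k^2$. It gives a pure threshold set that meets a constant fraction of these members. As $|\mathcal A|\le n^s$, none is left after $O(\log 2n)$ rounds. □

### 4.2 Cuts and Substitutions

A graph has *sim-width* at most $k$ if its vertices are the leaves of a subcubic tree in which no tree edge induces a cut with $k+1$ pairwise non-touching crossing edges. Chordal graphs and co-comparability graphs have sim-width at most one, and bounded clique-width implies bounded sim-width [10].

We also consider the *tree substitutions* proposed in [3, Section 7]. Take a tree properly coloured with $\circ$ and $\square$. Replace each node by a possibly empty single-player game of its colour. Then put at least one arc between every two vertices that come from adjacent nodes.

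**Theorem 4.3.** *The following classes are separable: the games whose underlying graph has sim-width at most a fixed $k$, and the tree substitutions. For fixed $d$, their games with at most $d$ priorities can therefore be solved in space $O(\log^{d+3}n)$, with no decomposition given.*

*Proof.* Both classes are hereditary, and we may assume $n\ge2$. For sim-width, choose a tree edge with at most $2n/3$ leaves on each side. Apply Lemma 4.2 to the edges of $G$ that cross this cut. Every remaining component lies on one side.

For a tree substitution, choose a node $x$ such that each branch at $x$ carries at most $n/2$ vertices. The edges leaving the game at $x$ form a complete bipartite graph, so any two of them touch. Apply Lemma 4.2 to them. Every remaining component lies in one branch or in the single-player game at $x$. □

### 4.3 Excluding Subdivided Claws and Their Line Graphs

The following fact about minimal connected subgraphs is standard. We include its proof.

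**Lemma 4.4.** *Let $Z$ be a connected vertex set, and let $Q_1,Q_2,Q_3$ be pairwise non-touching induced paths with $t+1\ge2$ vertices each, disjoint from $Z$. Suppose that on each $Q_j$ the first vertex, and no other, has a neighbour in $Z$. Then the graph contains an induced $Y_t$ or $\Delta_t$.*

*Proof.* Let $M$ be a minimal connected induced subgraph of the union that contains the last vertex $y_j$ of each $Q_j$. It contains each $Q_j$ as a pendant path, and all its vertices other than the $y_j$ are cut vertices.

Deleting the edges of a block of $M$ leaves one component for each vertex $b$ of the block. A vertex of that component farthest from $b$ is not a cut vertex of $M$, so it is some $y_j$. Hence every block is an edge or a triangle.

If there is no triangle, then $M$ is a tree with exactly the leaves $y_1,y_2,y_3$, and it contains an induced $Y_t$. Otherwise, by minimality, the three components at a triangle are paths leading to the $y_j$, and $M$ contains an induced $\Delta_t$. □

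We now prove our main structural result.

**Theorem 4.5.** *Fix $t\ge1$. If $G$ is $\{tY_t,t\Delta_t\}$-free, then there is a set $S$, $O(\log 2n)$-simple for $U$, such that every component of $G-S$ has at most $3n/4$ vertices.*

*Proof.* We delete vertices in three steps. Lemmas 4.1 and 4.2 are always applied in the whole game $P$, and $G'$ denotes the induced subgraph that currently remains.

**Step 1: deleting all copies of $Y_t$ and $\Delta_t$.** There are no $t$ pairwise non-touching induced copies of $Y_t$, and the same holds for $\Delta_t$. Two applications of Lemma 4.2 make $G'$ $\{Y_t,\Delta_t\}$-free. From now on, the configuration of Lemma 4.4 does not occur in $G'$.

**Step 2: making every ball of radius $3t$ in $G'$ smaller than $n/4$.** Let $N(u,v)$ be the number of paths from $u$ to $v$ in $G'$ with at most $6t$ edges, including the trivial path if $u=v$. As in [16], consider the potential
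$$\Phi=\sum_{(u,v)\in V\times V}\ln\big(1+N(u,v)\big)=O(n^2\log 2n).$$
Suppose that some ball $R$ of radius $3t$ in $G'$ has at least $n/4$ vertices. Then $N(u,v)\ge1$ for all $u,v\in R$. Define $\mu$ by choosing $u,v\in R$ independently and uniformly, and then choosing uniformly one of the $N(u,v)$ paths. Put $m=t+2$.

We claim that two independent samples of $\mu$ touch with probability at least $1/(3m)^2$. Suppose not. We use a random embedding, in the manner of [12]. Map the vertices of $Y_m$ independently and uniformly to $R$. For each edge of $Y_m$, directed away from the centre, independently choose a uniform path of $G'$ with at most $6t$ edges between the images of its ends. Every chosen path has distribution $\mu$, and the paths of two disjoint edges are independent. Since $Y_m$ has $3m$ edges, there is an outcome in which the paths of disjoint edges never touch.

In this outcome, let $\Pi_{j,a}$ be the path of the $a$-th edge of leg $j$. Put
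$$Z=\Pi_{1,1}\cup\Pi_{2,1}\cup\Pi_{3,1},\qquad M_j=\Pi_{j,2}\cup\dots\cup\Pi_{j,m}.$$
Then $Z$ is connected and the sets $M_j$ are pairwise non-touching. In the list $Z,\Pi_{j,2},\dots,\Pi_{j,m}$, consecutive sets intersect and other pairs do not touch. So $G'[Z\cup M_j]$ is connected, and a shortest path in it from $Z$ to $\Pi_{j,m}$ has at least $m-1=t+1$ edges. Let $Q_j$ consist of the $t+1$ vertices that follow the first vertex of this path. Then $Z,Q_1,Q_2,Q_3$ form the configuration of Lemma 4.4. This contradiction proves the claim.

By Lemma 4.1, some pure threshold set of order $O(\log 2n)$ meets a sample of $\mu$ with probability at least $\delta$, where $\delta>0$ depends only on $t$. Delete this set. If a pair with $N\ge1$ paths loses a fraction $x$ of them, its term in $\Phi$ decreases by
$$-\ln\Big(1-\frac{xN}{1+N}\Big)\ge\frac x2.$$
No term increases, so $\Phi$ decreases by at least $\delta|R|^2/2\ge\delta n^2/32$. As $\Phi\ge0$, after $O(\log 2n)$ rounds every ball of radius $3t$ in $G'$ has fewer than $n/4$ vertices.

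**Step 3: cutting the large component.** We may assume that $G'$ has a component $K$ with more than $3n/4$ vertices. We cut it along breadth-first layers, a device familiar from [11]. Let $L_0,L_1,\dots$ be the distance layers of $K$ from some root.

For $j\ge1$, let $\mathcal A_j$ be the family of induced paths with $t+1$ vertices that start in $L_j$ and have all other vertices in later layers. Lemma 4.4 with $Z=L_{<j}$ shows that $\mathcal A_j$ has no three pairwise non-touching members.

Let $i$ be least such that $|L_{\le i}|\ge n/4$. By Step 2, $i>3t$. Choose a maximal family of pairwise non-touching members of $\mathcal A_{i-t}$, and pick one vertex on each of its at most two paths. Every vertex of $L_i$ ends a member of $\mathcal A_{i-t}$, so it is within distance $2t+1$ of a picked vertex. Hence $L_i\cup\dots\cup L_{i+t-1}$ is covered by two balls of radius $3t$ and has fewer than $n/2$ vertices. It follows that
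$$|L_{<i+t}|\le3n/4\qquad\text{and}\qquad|L_{>i}|\le3n/4.$$

Use Lemma 4.2 to delete a set meeting every member of $\mathcal A_i$. No remaining component meets both $L_{\le i}$ and $L_{\ge i+t}$, since a shortest remaining path between these sets would begin with a member of $\mathcal A_i$. So every remaining component of $K$ lies in $L_{<i+t}$ or in $L_{>i}$.

Altogether we have deleted $O(\log 2n)$ pure threshold sets, each of order $O(\log 2n)$. □

## 5 Bounded Independence Number

When the underlying graph has no large independent set, the bound on the number of priorities can be dropped. We show that Zielonka's decomposition [20] then needs only polynomially many subgames.

**Theorem 5.1.** *For fixed $k$, parity games with arbitrary priorities whose underlying graph has independence number at most $k$ can be solved in NC².*

*Proof.* There are no exits in this proof. Inside $P\cap A$, let $\mathrm{attr}_i(B)$ be the least superset of $B$ that contains every vertex of $i$ with a successor in it, and every vertex of $\bar i$ with all successors in it. From this set, Player $i$ can force the play to $B$ or to a dead end of $\bar i$. Its complement in $A$ is the largest $\bar i$-closed subset of $A\setminus B$.

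**Convex sets.** Put $V_p=\{v\mid\Omega(v)\le p\}$. Call $A\subseteq V_p$ *$p$-convex* if it contains every $\rightsquigarrow$-walk in $V_p$ with both ends in $A$. Call $A$ *convex* if it is $p$-convex for some $p$. Two facts follow from the definition.

1. If $A$ is $p$-convex and $p'\le p$, then $A\cap V_{p'}$ is $p'$-convex.
2. If $A$ is convex and $U$ is an up-set of $P\cap A$, then $U$ and $A\setminus U$ are convex.

Let $A$ be $p$-convex. Choose a minimal $I\subseteq A$ from which all of $A$ can be reached by $\rightsquigarrow$-walks in $V_p$, and a minimal $J\subseteq A$ that can be reached in this way from all of $A$. By minimality $I$ and $J$ are independent in $G(P)$, so they have at most $k$ vertices each. The set $A$ is exactly the union of the $\rightsquigarrow$-walks from $I$ to $J$ in $V_p$. Conversely, every such union is $p$-convex. Thus there are $O(n^{2k+1})$ convex sets, and transitive closure lists them in NC².

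Now let $A$ be nonempty and convex, and let $D$ be its set of vertices of largest priority. By the definition of attractors, $\mathrm{attr}_\circ(D)\setminus D$ and $A\setminus\mathrm{attr}_\square(D)$ are up-sets of $P\cap(A\setminus D)$. If $B$ is $\circ$-closed in $P\cap A$, then $\mathrm{attr}_\circ(B)$ is an up-set of $P\cap A$. By facts 1 and 2, the sets
$$A\setminus\mathrm{attr}_\circ(D),\qquad A\setminus\mathrm{attr}_\square(D),\qquad A\setminus\mathrm{attr}_\circ(B)\tag{$*$}$$
are all convex.

**Derivations.** Call $A$ *won* if $\circ$ wins from every vertex of $P\cap A$. The empty set is won. For nonempty convex $A$ we use two rules, with closedness and attractors taken in $P\cap A$.

- (R1) Suppose that the largest priority in $A$ is even and $\circ$ has no dead end in $P\cap A$. If $A\setminus\mathrm{attr}_\circ(D)$ is won, then $A$ is won.
- (R2) Suppose that $B\subseteq A\setminus D$ is convex and $\circ$-closed, with $\mathrm{attr}_\circ(B)\ne\emptyset$. If $B$ and $A\setminus\mathrm{attr}_\circ(B)$ are won, then $A$ is won.

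Both rules are sound. Player $\circ$ follows her winning strategy outside the attractor and her attractor strategy inside it. In (R1), an infinite play then visits $D$ infinitely often or eventually stays outside the attractor. In (R2), once the play reaches $B$, she keeps it there and wins.

Conversely, let $A$ be nonempty, convex and won. The complement of any $\circ$-attractor in $A$ is won, because $\circ$ has no move out of it. So if the largest priority is even, (R1) applies with a won premise.

Suppose that the largest priority is odd. If $\square$ has a dead end in $P\cap A$, apply (R2) with $B=\emptyset$. Otherwise put $A'=A\setminus\mathrm{attr}_\square(D)$ and $B=W_\circ(P\cap A')$. Then $B\ne\emptyset$, since otherwise (R1) with the players exchanged would give all of $A$ to $\square$. The set $B$ is won, and it is convex by fact 2. It is $\circ$-closed in $P\cap A$ because $\square$ has no move out of $A'$. So (R2) applies with won premises.

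The premises of a rule are disjoint proper subsets of its conclusion. Hence a convex set is won exactly when it has a derivation from empty sets. The nonempty sets in a derivation are distinct and form a laminar family, so the derivation tree has $O(n)$ nodes.

**Complexity.** All rule instances can be computed in constant depth from the list of convex sets. Indeed, by $(*)$, each required attractor complement is the largest $\square$-closed convex subset of $A\setminus D$ or of $A\setminus B$. Given the rule instances, an alternating logspace machine finds a derivation with an accepting tree of polynomial size. By Ruzzo's theorem [18], problems decided by such machines lie in NC².

Finally, $W_\circ(P)$ is convex by fact 2, so it is the union of all won convex sets that are $\circ$-closed in $P$. □

## 6 The Classification

We view a monotone circuit as a game in the usual way. Arcs lead from a gate to its inputs, OR gates belong to $\circ$, and AND gates belong to $\square$. The constants true and false are an AND gate and an OR gate without inputs. The game is acyclic, and $\circ$ wins exactly at the true gates.

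### 6.1 Lower Bounds

**Theorem 6.1.** *With arbitrary priorities, parity games on orientations of complete bipartite graphs are P-complete.*

*Proof.* Membership in P is shown in [3]. For hardness, take a monotone circuit with constant inputs and gates $g_1,\dots,g_N$, each listed after its inputs. By inserting unary gates we may assume that every wire joins gates of different types, and that the output $g_N$ has $g_{N-1}$ as its only input.

For each pair of gates of different types not joined by a wire, add an arc from the earlier gate to the later one. This gives an orientation of a complete bipartite graph. Give $g_j$ priority $2(N-j)$ if it is an AND gate and $2(N-j)+1$ if it is an OR gate. So earlier gates have larger priorities.

Call a gate *weak* if it is a true AND gate or a false OR gate. A gate is weak exactly when it has no weak input. In particular, no wire joins two weak gates. One of $g_{N-1},g_N$ is weak, so the last weak gate $w$ has the same value as the output.

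Suppose that this value is true, so that $w$ is an AND gate. At an OR gate that is not weak, Player $\circ$ moves to a weak input. A weak OR gate precedes $w$ and is not wired to it, so from there she can and does move to $w$. Thus she is never stuck and always moves to a weak AND gate.

Consider an OR gate $x$ visited after her first move. If $x$ is not weak, the next gate of the play is earlier than $x$. If $x$ is weak, the previous gate of the play was also weak. The arc between them is then not a wire, so the previous gate is earlier than $x$. In both cases the odd priority of $x$ is next to a larger even priority in the play. Hence $\circ$ wins from every vertex.

If the output is false, the symmetric argument shows that $\square$ wins from every vertex. □

The next lemma uses the familiar subdivision argument [1].

**Lemma 6.2.** *Let $\mathcal F$ be a finite family of graphs that is disjoint from $\mathcal Y$ or from $\mathcal D$. Every monotone circuit of fan-in two can be transformed, in logarithmic space, into an equivalent one whose underlying graph is $\mathcal F$-free.*

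*Proof.* Let $\ell$ bound the number of vertices of the members of $\mathcal F$. Distribute outputs through binary trees of unary gates, so that every node has total degree at most three. Then subdivide every wire by $\ell$ unary gates. A connected induced subgraph with at most $\ell$ vertices now contains at most one node of degree three and no cycle. So all induced subgraphs with at most $\ell$ vertices lie in $\mathcal Y$, which settles the first case.

For the second case, also replace each node of degree three by a triangle.

- A gate $a*b$, where $*\in\{\wedge,\vee\}$, becomes $g_1=a$, $g_2=g_1*b$, $g_3=g_1*g_2$. Its outgoing wire leaves $g_3$.
- A unary gate with input $a$ and two outgoing wires becomes $g_1=a$, $g_2=g_1$, $g_3=g_1\vee g_2$. The two wires leave $g_2$ and $g_3$.

The computed function is unchanged, and each triangle vertex has exactly one outside neighbour. All induced subgraphs with at most $\ell$ vertices now lie in $\mathcal D$. □

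### 6.2 The Main Theorems

**Theorem 6.3.** *Let $\mathcal F$ be a finite family of graphs and fix $d\ge1$. Consider parity games with at most $d$ priorities whose underlying graph is $\mathcal F$-free.*

1. *If $\mathcal F$ contains a member of $\mathcal Y$ and a member of $\mathcal D$, they can be solved in space $O(\log^{d+3}n)$.*
2. *Otherwise solving them is P-complete, even for acyclic games with one priority.*

*Proof.* In the first case, $\mathcal F$-free graphs are $\{tY_t,t\Delta_t\}$-free for some $t$. The class is separable by Theorem 4.5, and Theorem 3.6 applies. In the second case, hardness follows from Lemma 6.2, and membership in P for fixed $d$ is classical [20]. □

**Theorem 6.4.** *Let $H$ be a graph with at least one vertex, and consider parity games whose underlying graph is $H$-free.*

1. *If $H$ is edgeless or a path on at most three vertices, they can be solved in NC² with arbitrary priorities.*
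2. *If $H$ is any other disjoint union of paths, they can be solved in space $O(\log^{d+3}n)$ for every fixed number $d$ of priorities, and are P-hard with arbitrary priorities.*
3. *For every other $H$, they are P-complete for every fixed number $d\ge1$ of priorities.*

*Proof.* If $H$ is edgeless, the independence number is bounded and Theorem 5.1 applies. If $H$ is a path on at most three vertices, every component is complete, and we apply that theorem to all components in parallel.

The only disjoint unions of paths that are induced subgraphs of complete bipartite graphs are those listed in case 1. So in case 2 all complete bipartite graphs are $H$-free, and Theorem 6.1 gives hardness. The remaining statements follow from Theorem 6.3, because $\mathcal Y\cap\mathcal D$ is the class of disjoint unions of paths. □

## 7 Balancing Monotone Circuits

Theorem 6.3 separates its two cases only under a complexity assumption. For monotone circuit depth the same border is unconditional. Here the underlying graph of a circuit includes its input nodes, which are labelled by variables. Gates of the given circuit may have any fan-in. The *monotone depth* of a function is the least depth of a monotone circuit of fan-in two that computes it.

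**Theorem 7.1.** *Let $\mathcal F$ be a finite family of graphs.*

1. *If $\mathcal F$ contains a member of $\mathcal Y$ and a member of $\mathcal D$, then every monotone circuit with $n$ nodes and $\mathcal F$-free underlying graph computes a function of monotone depth $O(\log^4n)$.*
2. *Otherwise there are arbitrarily large such circuits whose functions have monotone depth $n^{\Omega(1)}$.*

*Proof.* Raz and McKenzie [17] constructed functions of $m$ variables that have monotone circuits of polynomial size and monotone depth $m^{\Omega(1)}$. Together with Lemma 6.2, this proves the second statement.

For the first, we allow gates to have extra constant inputs, which are not part of the underlying graph. Let $f_v$ be the function computed at node $v$. View the circuit as a game, assigning the input nodes to either player. Under every assignment of the variables, the true nodes form an up-set.

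Let $q=O(\log 2n)$ be the bound from Theorem 4.5. Call a pair $(T_\circ,T_\square)$ of disjoint $q$-simple sets *admissible* if deleting their union leaves components with at most $3n/4$ nodes. There are $2^{O(\log^3 2n)}$ such pairs.

Given an admissible pair, fix the nodes of $T_\circ$ to 1 and those of $T_\square$ to 0, and let $g_v$ be the resulting function at $v$. For $u\in T_\circ$, let $h_u$ be the original gate at $u$ applied to the functions $g_w$ of its inputs. If $u$ is an input node, let $h_u$ be its variable. We claim that
$$f_v=\bigvee_{(T_\circ,T_\square)\text{ admissible}}\Big(g_v\wedge\bigwedge_{u\in T_\circ}h_u\Big).$$

Fix an assignment. If all $h_u$ of a pair are true, then induction in topological order gives $g_w\le f_w$ for every node $w$. So the right-hand side is at most $f_v$. Conversely, Theorem 4.5 gives an admissible pair in which all nodes of $T_\circ$ are true and all nodes of $T_\square$ are false. For this pair $g_w=f_w$ for all $w$, and all $h_u$ are true. This proves the claim.

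Each $g_w$ is constant or is computed within one component, which is again an $\mathcal F$-free circuit. The displayed expression adds depth $O(\log^3 2n)$, and the recursion has $O(\log 2n)$ levels. □

## 8 Conclusions

We classified parity games on biorientations of $H$-free graphs for every $H$, and on all classes with finitely many forbidden induced subgraphs when the number of priorities is fixed. The space bounds rest on the separators of Section 4, which can be described together with their winners by polylogarithmically many bits. In Section 7 the same separators determined exactly which of these classes allow monotone circuits to be balanced.

Three questions remain open. First, Theorem 3.6 gives polylogarithmic parallel time with quasi-polynomially many processors, and we have not shown that the first case of Theorem 6.3 lies in NC. Second, we do not know whether that case can be solved in space polynomial in both $d$ and $\log n$. Theorem 6.1 only shows that, in general, some dependence on $d$ is needed unless P has polylogarithmic space. Third, for arbitrary priorities our classification covers one forbidden graph, and it would be interesting to extend it to finite families.
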